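# The Sample Complexity of the Tail Dependograph

Claude

*Autonomous unpublished manuscript*

**Abstract** The tail dependograph describes extremal dependence through the Hoeffding–Sobol decomposition of the stable tail dependence function $\ell$, computed under a reference law on $[0,1]$. We determine the number $k$ of extremes per margin needed to estimate the whole scaled graph, or all $2^d-1$ Sobol indices, when the bias is negligible. The worst-case answer involves the dimension $d$ only through the fragility index $\kappa=d/\ell(1,\dots,1)$, and requires neither smoothness nor sparsity of $\ell$. Under the uniform reference law, the critical order of $k$ is $\kappa^2$ with unknown margins and $\kappa^{3/2}$ with known margins. Under a reference law with finite Fisher information, order $\kappa$ suffices in both cases, and no fixed reference law does better when $d\ge\kappa^2$. We also obtain the minimax rates for reference laws with a power behavior of exponent $\beta\ne2$ at the upper endpoint, assuming $d\ge\kappa^2$ when $\beta>2$. With unknown margins, the usual rank-based estimator attains all these rates.

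**Keywords** Fragility index · High dimension · Hoeffding–Sobol decomposition · Minimax rate · Multivariate extreme value analysis · Ranks

**Mathematics Subject Classification (2020)** Primary 62G32 · 62C20 · Secondary 62G05 · 62H20 · 62J10

## 1 Introduction

Graphical summaries of extremal dependence are most useful when there are many variables, and this is also when extreme observations are scarce compared with the size of the graph. The present paper determines when one such summary can be learned from data.

Mercadier and Roustant (2019) evaluate the stable tail dependence function $\ell$ at an artificial random vector $\mathbf U$ with independent components, and decompose the variance of $\ell(\mathbf U)$. Their tail dependograph weights each pair of variables by the variance of all the terms that contain it. Mercadier and Ressel (2021) give integral representations and a sharp upper bound for these weights. The inference theory of the first paper is asymptotic, with the dimension fixed. It also sets aside, in its Section 4.3, the question of how to choose the law of the components of $\mathbf U$, which we call the reference law.

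Much is known about the estimation of $\ell$ itself. In fixed dimension, Drees and Huang (1998) find the best attainable rates, and Bücher et al. (2014) dispense with differentiability by weakening the topology. Zhang et al. (2023) obtain minimax rates for the spectral measure in a factor model. Finite-sample bounds are given by Goix et al. (2015), Engelke et al. (2021) and Clémençon et al. (2023). More recently, Bücher et al. (2026) have linearized the rank-based estimator simultaneously over exponentially many low-dimensional margins.

These results do not settle our problem, for two reasons. First, an edge of the dependograph involves all $d$ variables. For the full function, the stochastic error bound of Goix et al. (2015) is of order $d\sqrt{\log(d)/k}$, where $k$ is the number of extremes used in each margin. The linearization of Bücher et al. (2026) needs smoothness, and its remainder contains $d/\sqrt k$. Second, errors must be compared with the standard deviation of $\ell(\mathbf U)$, which can be of order $1/d$ under the uniform law. The first bound then guarantees consistency of the Sobol indices only for $k\gg d^4\log d$.

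We show that the relevant parameter is the fragility index $\kappa$, the mean number of extreme components given that there is at least one. If $\kappa$ is bounded and the bias is negligible, the whole graph is estimated at rate $k^{-1/2}$ in every dimension, with no logarithmic factor.

When $\kappa$ is large, the reference law matters. Under the uniform law, $k\gg\kappa^2$ is sufficient and, in the worst case, necessary. Under a law with finite Fisher information, $k\gg\kappa$ is sufficient, and for $d\ge\kappa^2$ this is the best that any fixed reference law can achieve. This answers the question of the optimal choice in terms of estimation rates.

The margins matter as well. In fixed dimension, using ranks affects only the constants, and can even reduce the asymptotic variance (Bücher, 2014). Here, under the uniform law and for $\kappa^{3/2}\ll k\ll\kappa^2$, uniformly consistent estimation is possible with known margins and impossible with unknown ones.

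Section 2 recalls the indices and their estimators. Section 3 classifies the reference laws and bounds the global variance from below. Section 4 contains the risk bounds and the minimax theorems, which are illustrated in Section 5. Concluding remarks follow, and all proofs are gathered at the end.

## 2 Background on tail sensitivity indices

### 2.1 The stable tail dependence function

Let $d\ge2$, and let $\mathbf X=(X^{(1)},\dots,X^{(d)})$ have distribution $F$ with margins $F_1,\dots,F_d$.

$(H_1)$ **The first-order condition.** The margins are continuous and, for all $\mathbf u\in[0,\infty)^d$, the following limit exists:
$$\ell(\mathbf u)=\lim_{t\downarrow0}t^{-1}\,\mathbb P\{1-F_j(X^{(j)})\le tu_j\text{ for some }j\}.$$

The limit is the stable tail dependence function (s.t.d.f.). There is a finite measure $H$ on $[0,\infty)^d\setminus\{\mathbf 0\}$ such that
$$\ell(\mathbf u)=\int\max_j(w_ju_j)\,H(d\mathbf w),\qquad\int w_j\,H(d\mathbf w)=1\quad(j=1,\dots,d);\tag{1}$$
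see de Haan and Ferreira (2006; Chapter 6). Let $\Lambda$ be the image of $dr\otimes H$ under $(r,\mathbf w)\mapsto(r/w_1,\dots,r/w_d)$, $r>0$. It is a measure on $(0,\infty]^d$, and $\ell(\mathbf u)=\Lambda\{\mathbf x:x_j\le u_j\text{ for some }j\}$.

The extremal coefficient and the *fragility index* are
$$\theta=\ell(\mathbf 1)\in[1,d],\qquad\kappa=d/\theta\in[1,d].$$
The latter was introduced by Geluk et al. (2007). If $N_t$ counts the components above their $(1-t)$-quantile, then $\kappa=\lim_{t\downarrow0}\mathbb E[N_t\mid N_t\ge1]$.

### 2.2 The variance decomposition

Let $U_1,\dots,U_d$ be independent with common law $\mu$, and independent of the data. We write $\mu(x)=\mu([0,x])$ and assume the following throughout.

$(H_\mu)$ *The reference law $\mu$ has no atoms and its support is $[0,1]$.*

For a square integrable $f$ and a non-empty $I\subseteq\{1,\dots,d\}$, let $D_I(f)$ be the variance of the term indexed by $I$ in the decomposition of $f(\mathbf U)$ due to Hoeffding (1948) and Sobol′ (1993). Set
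$$D(f)=\operatorname{var}f(\mathbf U)=\sum_ID_I(f),\qquad D_I^{\rm super}(f)=\sum_{J\supseteq I}D_J(f).$$
The second quantity is the superset importance of Hooker (2004) and Liu and Owen (2006). The scaled indices are $S_I=D_I/D$ and $S_I^{\rm super}=D_I^{\rm super}/D$, with $0/0=0$.

The *scaled tail dependograph* has edge weights $S^{\rm super}_{\{i,j\}}(\ell)$, and we denote their sum by $W(\ell)$. To control the variance and all the edges together, we use the squared Hilbert seminorm
$$Q(f)=D(f)+\sum_{i<j}D^{\rm super}_{\{i,j\}}(f).$$
Thus $Q(\ell)=\{1+W(\ell)\}D(\ell)$.

### 2.3 Empirical versions

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, and let $R_s^{(j)}$ be the rank of $X_s^{(j)}$ in the $j$th margin. For an integer $k\ge1$, put
$$\tilde R_s^{(j)}=\frac{n+1-R_s^{(j)}}k,\qquad Z_s^{(j)}=\frac nk\{1-F_j(X_s^{(j)})\}.$$
The estimator of Huang (1992) and its counterpart for known margins are
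$$\hat\ell(\mathbf u)=\frac1k\sum_{s=1}^n\mathbf 1\{\tilde R_s^{(j)}\le u_j\text{ for some }j\},\qquad\tilde\ell(\mathbf u)=\frac1k\sum_{s=1}^n\mathbf 1\{Z_s^{(j)}\le u_j\text{ for some }j\}.$$
The indices of $\hat\ell$ have closed forms for every $\mu$ (Mercadier and Roustant, 2019; Theorem 2). We study these estimators without modification.

## 3 The role of the reference law

We consider two conditions on $\mu$.

$(H_\beta)$ **Power behavior at the upper endpoint.** For some $\beta,c_1,C_1>0$,
$$c_1x^\beta\le1-\mu(1-x)\le C_1x^\beta\qquad(0<x\le1).$$

$(H_F)$ **Finite Fisher information.** The law $\mu$ has a density $p$ that is absolutely continuous on $\mathbb R$, and $I(\mu)=\int_{\{p>0\}}(p')^2/p<\infty$.

**Definition 1 (Index of a reference law)** The law $\mu$ has index $\alpha=\max(1,2/\beta)$ if $(H_\beta)$ holds with $\beta\ne2$. It has index $\alpha=1$ if $(H_F)$ holds.

The uniform law has index 2. The index governs how small the global variance can be.

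**Proposition 1** *If $\mu$ has index $\alpha$, there is $c>0$, depending only on $\mu$, such that every s.t.d.f. in every dimension satisfies*
$$D(\ell)\ge c\,\theta\,\kappa^{-\alpha}.$$

## 4 Nonparametric inference in arbitrary dimension

### 4.1 Losses and bias

In a large graph most edges are small, so their errors should be added up. For estimates $\hat S_I$ and $\hat S^{\rm super}_{\{i,j\}}$, consider
$$L_{\rm all}=1\wedge\sum_{I\ne\emptyset}|\hat S_I-S_I(\ell)|,\qquad L_{\rm graph}=1\wedge\frac{\sum_{i<j}|\hat S^{\rm super}_{\{i,j\}}-S^{\rm super}_{\{i,j\}}(\ell)|}{1+W(\ell)}.$$
Below, $L$ stands for either loss, and $L(f)$ is its value when the estimates are the indices of a function $f$.

Let $\mathcal I$ be the family of all singletons and pairs. Let $\Delta_jf(\mathbf u)=f(\mathbf u)-f(\mathbf u-u_j\mathbf e_j)$, where $\mathbf e_j$ is the $j$th basis vector, and let $\Delta_I=\prod_{j\in I}\Delta_j$. The function $\ell_n=\mathbb E\tilde\ell$ is the expression in $(H_1)$ at $t=k/n$. We measure the bias by the number $b\ge0$ given by
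$$b_I=\sup_{\mathbf u\in[0,2]^d}|\Delta_I(\ell_n-\ell)(\mathbf u)|,\qquad b^2=\sum_{j=1}^d\Big(\sum_{I\in\mathcal I,\ I\ni j}b_I\Big)^2.$$
We have $b\le4d^{3/2}\sup_{[0,2]^d}|\ell_n-\ell|$. For a given $F$, condition $(H_1)$ therefore implies that $b\to0$ as $k/n\to0$.

### 4.2 Risk bounds

**Theorem 1** *Let $\mu$ have index $\alpha$. There is $C$, depending only on $\mu$, such that for every $d$, every $F$ satisfying $(H_1)$, every $k\ge\kappa^\alpha$ and every $n\ge4k$,*
$$\mathbb E\,Q(\hat\ell-\ell)\le C\Big(\frac\theta k+b^2\Big).$$

The left-hand side contains a sum over all $d(d-1)/2$ edges, whereas $\theta/k$ is the asymptotic variance of the single number $\tilde\ell(\mathbf 1)$. No derivative of $\ell$ is involved, so max-linear models are covered. Combining Theorem 1 with Proposition 1 gives the first half of the next result.

**Theorem 2** *Let $\mu$ have index $\alpha$. There is $C$, depending only on $\mu$, such that for every $d$, every $F$ satisfying $(H_1)$, every $k\ge1$ and every $n\ge4k$,*
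$$\mathbb E\,L(\hat\ell)\le C\Big(\sqrt{\frac{\kappa^\alpha}k}+\frac b{\sqrt{D(\ell)}}\Big),\qquad\mathbb E\,L(\tilde\ell)\le C\Big(\sqrt{\frac{\kappa^{(1+\alpha)/2}}k}+\frac b{\sqrt{D(\ell)}}\Big).$$

If $(H_\beta)$ holds with $\beta=2$, Proposition 1 and Theorems 1 and 2 are valid for every $\alpha>1$, with constants that also depend on $\alpha$.

### 4.3 Minimax rates

Let $\mathcal P=\mathcal P(d,K,k,n)$ be the class of distributions on $\mathbb R^d$ that satisfy $(H_1)$ and
$$\kappa\le K,\qquad b^2\le D(\ell)/k.$$
The last condition says that the relative bias at level $k/n$ is at most $k^{-1/2}$. Let $\mathcal P_0\subset\mathcal P$ be the subclass with standard uniform margins, which represents the case of known margins. Define
$$\mathcal R=\inf\sup_{F\in\mathcal P}\mathbb E\,L,\qquad\mathcal R_0=\inf\sup_{F\in\mathcal P_0}\mathbb E\,L.$$
The infima run over all estimators based on the full sample, whether or not they use ranks.

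**Theorem 3** *Let $\mu$ have index $\alpha$. There are $K_0,c,C>0$, depending only on $\mu$, with the following property. Let $K\ge K_0$, $d\ge K$, $k\ge1$ and $n\ge32kd/K$. If $\alpha=1$, assume also that $d\ge K^2$. Then, for both losses,*
$$c\Big(1\wedge\sqrt{\frac{K^\alpha}k}\Big)\le\mathcal R\le C\Big(1\wedge\sqrt{\frac{K^\alpha}k}\Big),$$
$$c\Big(1\wedge\sqrt{\frac{K^{(1+\alpha)/2}}k}\Big)\le\mathcal R_0\le C\Big(1\wedge\sqrt{\frac{K^{(1+\alpha)/2}}k}\Big).$$
*The upper bounds are attained by the indices of $\hat\ell$ and of $\tilde\ell$, respectively.*

The condition on $n$ reflects the fact that $k$ extremes per margin occupy about $k\theta\ge kd/K$ observations. Neither estimator uses the value of $K$.

The last result needs no regularity of $\mu$. It shows that the laws of index one have the best possible rate.

**Theorem 4** *For every $\mu$ satisfying $(H_\mu)$ there is $c>0$ such that, for $K\ge4$, $d\ge K^2$, $k\ge1$, $n\ge32kd/K$ and both losses,*
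$$\mathcal R\ge\mathcal R_0\ge c\big(1\wedge\sqrt{K/k}\big).$$

## 5 Illustrations

### 5.1 Choosing the reference law

In the range of Theorem 3, the minimax risk tends to zero if and only if the ratio of $k$ to the corresponding entry of Table 1 tends to infinity.

| Reference law | Unknown margins | Known margins |
|---|---|---|
| Arcsine | $K^4$ | $K^{5/2}$ |
| Uniform, truncated normal | $K^2$ | $K^{3/2}$ |
| Beta$(a,\beta)$ with $\beta<2$ | $K^{2/\beta}$ | $K^{1/2+1/\beta}$ |
| Beta$(a,\beta)$ with $\beta>2$ | $K$ | $K$ |
| Finite Fisher information | $K$ | $K$ |

Table 1: Critical number of extremes per margin.

Taking $K=d$ removes every restriction on $\ell$. The uniform law then requires $k\gg d^2$, while Theorem 2 shows that $k\gg d$ suffices for the Beta$(3,3)$ law. Changing $\mu$ changes the weights being estimated. It does not change which edges are absent, since by (2) and (3) below this depends only on the continuous function $\Delta_{\{i,j\}}\ell$ vanishing on $[0,1]^d$.

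### 5.2 Large graphs with bounded fragility

If the variables form asymptotically independent groups of size at most $m$, then $\kappa\le m$. If each variable, given that it is extreme, is the only extreme one with limiting probability at least $p$, then $\kappa\le1/p$, and the graph may be complete. In both cases the stochastic term in Theorem 2 is $O(k^{-1/2})$ uniformly in $d$.

The bound also applies to partial dependographs, in which only the $N$ largest estimated edges are drawn. If $L_{\rm graph}\le\varepsilon<1$, the true weight of these edges is within $\varepsilon\{1+W(\ell)\}$ of the weight of the best $N$ edges, simultaneously for all $N$.

### 5.3 Why unknown margins are costly

Consider a factor that acts on two groups of $m$ variables, with loadings $1/2+\varepsilon$ and $1/2-\varepsilon$. The maximum of $m$ uniform variables fluctuates on the scale $1/m$. Under the uniform law, the scaled graph therefore changes appreciably when $\varepsilon$ is of order $1/m$.

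With known margins, one occurrence of the factor reveals the ratio of the loadings. With unknown margins, this ratio is confounded with the marginal scales, which can only be estimated to within $k^{-1/2}$. The proof of Theorem 3 turns this comparison into the requirement $k\gg m^2$.

## Concluding remarks and perspectives

The worst-case number of extremes needed for the tail dependograph is a power of the fragility index, and the reference law sets the exponent. The estimator of Mercadier and Roustant (2019) is rate-optimal for each law covered by Theorem 3. The uniform law is not an optimal choice of reference, and replacing it by Beta$(3,3)$ only changes the distribution function in their formulas.

The results have some limits. The dimension-free statements concern $k$: the sample size $n$ must still be large enough, depending on $d$, for the bias to be small. For $\beta=2$, which includes the symmetric triangular law, we locate the critical order only between $K$ and $K^{1+\varepsilon}$ for every $\varepsilon>0$. For $\alpha=1$, the matching lower bound is not proved when $d<K^2$. Reference laws that vary with $d$ or have unbounded support are not covered by our optimality statement, and they may allow faster rates.

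## Proofs

The constants $c,C>0$ depend only on $\mu$ and may change from line to line. The constants $c_1,C_1$ are those of $(H_\beta)$; note that $C_1\ge1$.

**Preliminary identities.** For non-empty $I$, define the cell
$$C_I(\mathbf u)=\{\mathbf x:\ x_i\le u_i\text{ for }i\in I,\ \ x_j>u_j\text{ for }j\notin I\}.$$
For a given $\mathbf u$, the cells are disjoint. Put $\chi_{\mathbf x}(\mathbf u)=\prod_j\mathbf 1\{u_j<x_j\}$. Each of $\ell,\ell_n,\hat\ell,\tilde\ell$ has the form $f=\int(1-\chi_{\mathbf x})\,\rho(d\mathbf x)$ for a measure $\rho$ on $(0,\infty]^d$, and then
$$\Delta_If(\mathbf u)=(-1)^{|I|+1}\rho(C_I(\mathbf u)).\tag{2}$$
For $\ell_n$, the measure is $\Lambda_n=(n/k)\,\mathbb P(\mathbf Z_1\in\cdot)$. It satisfies $\Lambda_n\{a<x_j\le a'\}\le a'-a$.

The Hoeffding–Sobol term of $\chi_{\mathbf x}$ indexed by $I$ is
$$\prod_{i\in I}\big(\mathbf 1\{u_i<x_i\}-\mu(x_i)\big)\prod_{j\notin I}\mu(x_j).$$
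Its superset part has $\mathbf 1\{u_j<x_j\}$ in place of $\mu(x_j)$ in the second product. With $\gamma(x,x')=\mu(x\wedge x')-\mu(x)\mu(x')\ge0$, Fubini's theorem gives
$$\begin{aligned}D_I(f)&=\iint\prod_{i\in I}\gamma(x_i,x_i')\prod_{j\notin I}\mu(x_j)\mu(x_j')\,\rho(d\mathbf x)\rho(d\mathbf x'),\\D_I^{\rm super}(f)&=\iint\prod_{i\in I}\gamma(x_i,x_i')\prod_{j\notin I}\mu(x_j\wedge x_j')\,\rho(d\mathbf x)\rho(d\mathbf x').\end{aligned}\tag{3}$$
Such formulas are due to Mercadier and Roustant (2019) for $\hat\ell$, and to Mercadier and Ressel (2021) for $\ell$.

Now let $f$ be any bounded measurable function, and let $E_i$ integrate out $u_i$. The superset part of $f$ is its image under the orthogonal projection $\prod_{i\in I}(\mathrm{Id}-E_i)$. This projection takes the same value at $f$ and at $\Delta_If$, so $D_I^{\rm super}(f)\le\mathbb E[\Delta_If(\mathbf U)^2]$. Since $D(f)\le\sum_iD^{\rm super}_{\{i\}}(f)$ (Efron and Stein, 1981),
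$$Q(f)\le\sum_{I\in\mathcal I}D_I^{\rm super}(f)\le\sum_{I\in\mathcal I}\mathbb E[\Delta_If(\mathbf U)^2].\tag{4}$$

Finally,
$$\sum_{I\in\mathcal I}b_I^2\le b^2,\qquad\sum_{I\in\mathcal I}b_I\le\sqrt d\,b,\qquad\ell_n\le\ell+\sqrt d\,b\ \text{ on }[0,2]^d.\tag{5}$$
The last inequality follows by writing $f=\ell_n-\ell$ as $f(\mathbf u)=\sum_j\Delta_jf(u_1,\dots,u_j,0,\dots,0)$.

**Lemma 1** *Let $\mu$ have index $\alpha$, or let $(H_\beta)$ hold with $\beta=2$ and fix $\alpha>1$. Let $U$ have law $\mu$. If $g:[0,\infty)\to[0,\infty)$ is convex, with $g(0)=0$ and right derivative $g'\le1$, then*
$$\text{(a)}\ \ \operatorname{var}g(U)\ge c\,\{\mathbb Eg'(U)\}^{1+\alpha},\qquad\text{(b)}\ \ \operatorname{var}g(U)\ge c\,\{\mathbb Eg(U)\}^2.$$
*Moreover, for all $q\ge0$ and $\varepsilon>0$,*
$$\text{(c)}\ \ \mathbb P(U\ge q-\varepsilon)\le C\{\mathbb P(U>q)+\varepsilon^{2/\alpha}\}.$$

**Proof of Lemma 1.** Write $v=\operatorname{var}g(U)=\mathbb E\{g(U)-g(U')\}_+^2$, where $U'$ is an independent copy of $U$. Convexity gives $g(2/3)-g(1/3)\ge g(2/3)/2$, so $v\ge c\,g(2/3)^2$. Also $v\ge\mu(2/3)\,\mathbb E\{g(U)-g(2/3)\}_+^2$. These two bounds imply (b).

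Assume $(H_F)$. Then (a) is the Cramér–Rao inequality (see Cacoullos, 1982):
$$\mathbb Eg'(U)=-\int\{g-\mathbb Eg(U)\}\,p'\le\sqrt{I(\mu)\,v}.$$
Furthermore, $p(x)=-\int_x^\infty p'\le\sqrt{I(\mu)\{1-\mu(x)\}}$. Hence $\sqrt{1-\mu(\cdot)}$ is Lipschitz, which gives (c).

Assume $(H_\beta)$. Part (c) is trivial for $\varepsilon\ge1$. For $\varepsilon<1$ it follows from $\mathbb P(U\ge q-\varepsilon)\le C_1\{(1-q)_++\varepsilon\}^\beta$ and $\beta\ge2/\alpha$.

For (a), restrict the expectation defining $v$ to the event $\{U>1-x/2,\ U'\le1-x\}$. This gives $v\ge c\,x^{2+\beta}g'(1-x)^2$ for $x\le1/2$, and by monotonicity of $g'$ for all $x\le1$. With $\sigma=2\beta/(2+\beta)$, it follows that
$$\mathbb Eg'(U)=\int_0^1\mathbb P\{g'(U)>y\}\,dy\le C\int_0^1\big\{1\wedge(\sqrt v/y)^\sigma\big\}\,dy.$$
If $\beta>2$, then $\sigma>1$ and the right-hand side is at most $C\sqrt v$. Otherwise $2/(1+\alpha)\le\sigma$ and $2/(1+\alpha)<1$. Replacing $\sigma$ by $2/(1+\alpha)$ bounds the right-hand side by $Cv^{1/(1+\alpha)}$. ∎

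**Proof of Proposition 1.** Up to an additive constant, the $j$th main effect of $\ell$ is
$$g_j(u)=\mathbb E[\Delta_j\ell(\mathbf U)\mid U_j=u]=\int\mathbb E\Big(w_ju-\max_{i\ne j}w_iU_i\Big)_+H(d\mathbf w).\tag{6}$$
By (1), this function satisfies the assumptions of Lemma 1. Since $U_j\le1$ and $\ell$ is convex and homogeneous,
$$\sum_j\mathbb Eg_j'(U_j)=\int\mathbb E\sum_jw_j\mathbf 1\Big\{w_jU_j\ge\max_{i\ne j}w_iU_i\Big\}\,H(d\mathbf w)\ge\mathbb E\ell(\mathbf U)\ge\theta\,\mathbb EU_1.$$
Lemma 1(a) and Jensen's inequality yield
$$D(\ell)\ge\sum_j\operatorname{var}g_j(U_j)\ge c\,d\,(\theta/d)^{1+\alpha}=c\,\theta\kappa^{-\alpha}.\qquad∎$$

The next lemma is the main step towards Theorem 1. Along each ray of $\Lambda$, only the three largest coordinates can move the cells indexed by $\mathcal I$. This avoids a maximum over all $d$ marginal errors.

**Lemma 2** *Let $\mu$ and $\alpha$ be as in Lemma 1. Let $\mathbf V$ be a random vector in $[0,2]^d$, and set $\delta_j=|\sqrt{V_j}-\sqrt{U_j}|$. Suppose that*
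$$\mathbb P(\sqrt k\,\delta_j>x+3\mid\mathbf U)\le2e^{-x^2}\qquad(x\ge0,\ j=1,\dots,d).\tag{7}$$
*Then*
$$\mathbb E\sum_{I\in\mathcal I}\Lambda\big(C_I(\mathbf U)\triangle C_I(\mathbf V)\big)^2\le\frac Ck\big(\theta+d\,k^{-1/\alpha}\big).$$

**Proof of Lemma 2.** Fix $\mathbf w$. Put $y_j=\sqrt{w_jU_j}$, $y_j'=\sqrt{w_jV_j}$ and $\eta_j=|y_j-y_j'|=\sqrt{w_j}\,\delta_j$. Let $J_I$ be the set of $t>0$ such that $\{j:y_j\ge t\}=I$. Define $J_I'$ in the same way from $\mathbf y'$, and let $l_I(\mathbf w)$ be the Lebesgue measure of $J_I\triangle J_I'$.

The point $(r/w_j)_j$ belongs to $C_I(\mathbf U)$ if and only if $\sqrt r\in J_I$, and likewise for $\mathbf V$. For any fixed $i\in I$, both $J_I$ and $J_I'$ lie in $(0,\sqrt{2w_i}]$. The substitution $r=t^2$, the Cauchy–Schwarz inequality and (1) give
$$\Lambda\big(C_I(\mathbf U)\triangle C_I(\mathbf V)\big)^2\le\Big(\int2\sqrt{2w_i}\;l_I\,dH\Big)^2\le8\int l_I^2\,dH.\tag{8}$$

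Let $T$ and $T'$ be the sets of indices of the three largest coordinates of $\mathbf y$ and of $\mathbf y'$. Ties are broken by index, and all indices are taken if $d\le3$. Put $\eta=\max_{j\in T\cup T'}\eta_j$.

Suppose that $t\in J_I\setminus J_I'$ with $I\in\mathcal I$. Then $I\subseteq T$, and there are two cases. Either $y_i'<t\le y_i$ for some $i\in I$, or the set $\{j:y_j'\ge t\}$ strictly contains $I$. In the second case, this set contains $T'$ or is contained in $T'$. As $|I|\le2$, some $j\in T'\setminus I$ then satisfies $y_j<t\le y_j'$.

In both cases, $t$ lies between $y_j$ and $y_j'$ for one of the at most six indices of $T\cup T'$. The sets $J_I$ are disjoint, and the argument is symmetric in $\mathbf y$ and $\mathbf y'$. Therefore
$$\sum_{I\in\mathcal I}l_I^2\le\Big(\sum_{I\in\mathcal I}l_I\Big)^2\le(12\eta)^2.\tag{9}$$

Let $q_j$ be the third largest of the numbers $w_iU_i$, $i\ne j$, with $q_j=0$ if $d\le3$. Let $j\in T\cup T'$ satisfy $\eta_j=\eta$. We claim that $y_j+2\eta_j\ge\sqrt{q_j}$. This is clear if $j\in T$. Otherwise there is $i\in T\setminus T'$, and
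$$y_j+\eta_j\ge y_j'\ge y_i'\ge y_i-\eta_j\ge\sqrt{q_j}-\eta_j.$$
Since $\delta_j\le\sqrt2$, we have $(\sqrt{U_j}+2\delta_j)^2\le U_j+10\delta_j$. The claim thus gives
$$\eta^2\le\sum_{j=1}^dw_j\,\delta_j^2\,\mathbf 1\{w_j(U_j+10\delta_j)\ge q_j\}.$$
Split according to the integer $m$ such that $m-1<\sqrt k\,\delta_j\le m$, condition on $\mathbf U$, and use (7). This yields
$$\mathbb E\eta^2\le\frac Ck\sum_{m\ge1}m^2e^{-m^2/2}\sum_jw_j\,\mathbb P\{w_j(U_j+10m/\sqrt k)\ge q_j\}.$$

The variable $q_j$ is independent of $U_j$. For $w_j>0$, Lemma 1(c) bounds the last probability by $C\{\mathbb P(w_jU_j>q_j)+m^{2/\alpha}k^{-1/\alpha}\}$. At most three of the events $\{w_jU_j>q_j\}$ occur together. Hence
$$\mathbb E\eta^2\le\frac Ck\Big(\max_jw_j+k^{-1/\alpha}\sum_jw_j\Big).$$
Integrate with respect to $H$, and apply (1), (8) and (9). ∎

**Proof of Theorem 1.** Put $B=\theta/k+b^2$. Since $k\ge\kappa^\alpha\ge\kappa$,
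$$d/k\le d\,k^{-1/\alpha}\le\theta,\qquad\sqrt d\,b/k\le b^2+d/k^2\le B.\tag{10}$$
By (4), it suffices to show that $\sum_{I\in\mathcal I}\mathbb E[\Delta_I(\hat\ell-\ell)(\mathbf U)^2]\le CB$. All sums over $I$ below run over $\mathcal I$. In Steps 1 to 4 we fix $\mathbf u\in[0,1]^d$. Almost surely, the $Z_s^{(j)}$ are positive, there are no ties within a margin, and $k\tilde R_s^{(j)}$ is the increasing rank of $Z_s^{(j)}$.

*Step 1: known margins.* By (2), $k|\Delta_I\tilde\ell(\mathbf u)|$ is binomial with mean $k\Lambda_n(C_I(\mathbf u))$. The cells are disjoint, so (5) and (10) give
$$\sum_I\mathbb E[\Delta_I(\tilde\ell-\ell)(\mathbf u)^2]\le\ell_n(\mathbf 1)/k+b^2\le CB.$$

*Step 2: misclassified observations.* Let $N_I^+$ count the $s$ with $\tilde{\mathbf R}_s\in C_I(\mathbf u)$ and $\mathbf Z_s\notin C_I(\mathbf u)$. Let $N_I^-$ count those with $\mathbf Z_s\in C_I(\mathbf u)$ and $\tilde{\mathbf R}_s\notin C_I(\mathbf u)$. Then
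$$\Delta_I(\hat\ell-\tilde\ell)(\mathbf u)^2\le k^{-2}\sum_\pm\big\{N_I^\pm+N_I^\pm(N_I^\pm-1)\big\}.\tag{11}$$
We have $\sum_IN_I^-\le k\tilde\ell(\mathbf 1)$ and $\sum_IN_I^+\le k\hat\ell(\mathbf 1)$. Moreover, $\hat\ell(\mathbf 1)$ is at most $\tilde\ell(2\cdot\mathbf 1)$ plus the number of margins in which fewer than $k$ of the $Z_s^{(j)}$ lie in $[0,2]$. By Chebyshev's inequality, each margin has this property with probability at most $2/k$. The linear terms of (11), summed over $I$, therefore have expectation at most
$$k^{-1}\big(3\theta+2\sqrt d\,b+2d/k\big)\le CB.$$

*Step 3: removing two observations.* Let $m_j=\lfloor ku_j\rfloor$. Let $V_j^-$ and $V_j^+$ be the $(m_j-1)$th and the $m_j$th smallest of $Z_3^{(j)},\dots,Z_n^{(j)}$, an order statistic of non-positive index being zero. For $s\in\{1,2\}$, counting the observations below $Z_s^{(j)}$ shows that
$$Z_s^{(j)}\le V_j^-\ \Longrightarrow\ \tilde R_s^{(j)}\le u_j\ \Longrightarrow\ Z_s^{(j)}\le V_j^+.\tag{12}$$
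If both $\tilde R_1^{(j)}$ and $\tilde R_2^{(j)}$ exceed $u_j$, then at least $m_j$ of the other observations lie below $Z_1^{(j)}\wedge Z_2^{(j)}$. In that case both $Z_1^{(j)}$ and $Z_2^{(j)}$ exceed $V_j^+$.

Write $A_I^\pm=C_I(\mathbf u)\triangle C_I(\mathbf V^\pm)$. If observations 1 and 2 are both counted in $N_I^+$, the preceding facts place $\mathbf Z_1$ and $\mathbf Z_2$ in $C_I(\mathbf V^+)$, and hence in $A_I^+$.

By (12), $\mathbf Z_s\in C_I(\mathbf V^-)\cap C_I(\mathbf V^+)$ implies $\tilde{\mathbf R}_s\in C_I(\mathbf u)$. So if observations 1 and 2 are both counted in $N_I^-$, then $\mathbf Z_1$ and $\mathbf Z_2$ lie in $A_I^-\cup A_I^+$.

The vectors $\mathbf Z_1$, $\mathbf Z_2$ and $(\mathbf V^-,\mathbf V^+)$ are independent. By exchangeability,
$$k^{-2}\sum_\pm\mathbb E\big[N_I^\pm(N_I^\pm-1)\big]\le3\sum_\pm\mathbb E\big[\Lambda_n(A_I^\pm)^2\big].\tag{13}$$

*Step 4: order statistics and truncation.* Let $\mathbf V$ be either of $\mathbf V^\pm$, and put $\delta_j=|\sqrt{V_j}-\sqrt{u_j}|$. For a binomial variable with mean $\lambda$, Chernoff's bound on the tail beyond $m$, on the side away from $\lambda$, is
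$$\exp\{-(m\log(m/\lambda)-m+\lambda)\}\le\exp\{-(\sqrt m-\sqrt\lambda)^2\}.$$
Hence the $m$th smallest $Y$ of $n-2$ independent standard uniform variables satisfies
$$\mathbb P\big(|\sqrt{(n-2)Y}-\sqrt m|>x\big)\le2e^{-x^2}.$$
Here $kV_j=nY$ for some $m\ge0$ with $|\sqrt m-\sqrt{ku_j}|\le\sqrt2$, and $\sqrt n-\sqrt{n-2}\le1$. It follows that
$$\mathbb P(\sqrt k\,\delta_j>x+3)\le2e^{-x^2}.\tag{14}$$

Put $\bar V_j=V_j\wedge2$ and $r_j=(V_j-2)_+$. The slab $\Sigma_j=\{2<x_j\le V_j\}$ has $\Lambda_n$-measure at most $r_j$. The sets $C_I(\bar{\mathbf V})\setminus C_I(\mathbf V)$ are disjoint, have measure at most 2, and lie in $\bigcup_j\Sigma_j$. The sets $C_I(\mathbf V)\setminus C_I(\bar{\mathbf V})$ are disjoint, and the one indexed by $I$ lies in $\bigcup_{i\in I}\Sigma_i$. Therefore
$$\sum_I\Lambda_n\big(C_I(\mathbf V)\triangle C_I(\bar{\mathbf V})\big)^2\le4\sum_j(r_j+r_j^2)\le C\sum_j\delta_j^4,$$
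where the last step uses $u_j\le1$. By (14) and (10), the expectation is at most $Cd/k^2\le CB$.

*Step 5: conclusion.* The intersection $C_I(\mathbf u)\cap C_I(\bar{\mathbf V})$ is itself a cell $C_I(\mathbf v)$ with $\mathbf v\in[0,2]^d$. By (2), the measures $\Lambda_n$ and $\Lambda$ thus differ by at most $4b_I$ on $C_I(\mathbf u)\triangle C_I(\bar{\mathbf V})$.

Now take $\mathbf u=\mathbf U$. Truncation does not increase $\delta_j$, so (14) shows that $\bar{\mathbf V}$ satisfies (7). Step 4, Lemma 2, (5) and (10) give
$$\sum_I\mathbb E\big[\Lambda_n(A_I^\pm)^2\big]\le CB+Cb^2+\frac Ck\big(\theta+d\,k^{-1/\alpha}\big)\le CB.$$
Together with (11), (13) and Steps 1 and 2, this completes the proof. ∎

**Lemma 3** *For both losses and every square integrable $f$, we have $L(f)\le16\sqrt{Q(f-\ell)/D(\ell)}$.*

**Proof of Lemma 3.** Let $\eta$ denote the square root. We may assume that $\eta\le1/2$. Put $g=\ell/\sqrt{D(\ell)}$, $\hat g=f/\sqrt{D(f)}$ and $r=\sqrt{D(f)/D(\ell)}\in[1-\eta,1+\eta]$. Then
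$$\hat g-g=r^{-1}\big\{(f-\ell)/\sqrt{D(\ell)}+(1-r)g\big\}.$$
Since $Q(g)=1+W(\ell)\ge1$, we get $D(\hat g-g)\le16\eta^2$ and $Q(\hat g-g)\le16\eta^2Q(g)$. The Cauchy–Schwarz inequality gives
$$\sum_I|D_I(\hat g)-D_I(g)|\le\sqrt{D(\hat g-g)D(\hat g+g)}\le8\eta,$$
$$\sum_{i<j}\big|D^{\rm super}_{\{i,j\}}(\hat g)-D^{\rm super}_{\{i,j\}}(g)\big|\le\sqrt{Q(\hat g-g)Q(\hat g+g)}\le16\eta\,Q(g).\qquad∎$$

**Proof of Theorem 2.** The bound for $\hat\ell$ is trivial if $k<\kappa^\alpha$. Otherwise it follows from Lemma 3, Theorem 1 and Proposition 1.

For $\tilde\ell$, we may assume that $b^2\le D(\ell)$. Put $\pi(\mathbf x)=\prod_j\mu(x_j)$ and $\lambda(\mathbf x)=\sum_j\{1-\mu(x_j)\}$. By (3),
$$D_I^{\rm super}(\chi_{\mathbf x})=\pi(\mathbf x)\prod_{i\in I}\{1-\mu(x_i)\}=\mathbb P\big(U_i'<x_i\le U_i\text{ for }i\in I,\ U_j<x_j\text{ for }j\notin I\big),$$
where $\mathbf U'$ is an independent copy of $\mathbf U$. For $I\in\mathcal I$, the indicator of this event, as a function of $\mathbf x$, is a signed sum of at most four indicators of cells $C_I(\mathbf v)$ with $\mathbf v\in[0,1]^d$. Its integrals against $\Lambda_n$ and $\Lambda$ therefore differ by at most $4b_I$. Independence of the observations, (4) and (5) yield
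$$\mathbb E\,Q(\tilde\ell-\ell)\le b^2+\frac1k\int Q(\chi_{\mathbf x})\,\Lambda_n(d\mathbf x)\le b^2+\frac1k\Big\{\int\pi(\lambda+\lambda^2)\,d\Lambda+4\sqrt d\,b\Big\}.$$
Proposition 1 gives $\sqrt{d/D(\ell)}\le C\kappa^{(1+\alpha)/2}$. By Lemma 3, it remains to prove that
$$\int\pi(\lambda+\lambda^2)\,d\Lambda\le C\sqrt{d\,D(\ell)}.\tag{15}$$

Suppose that $\alpha=1$. We have $\pi\le e^{-\lambda}$, and $\lambda$ vanishes outside a set of $\Lambda$-measure $\theta$. The integral is thus at most $C\theta$, and Proposition 1 gives (15).

Suppose that $\alpha>1$, so that $(H_\beta)$ holds. By (2), (6) and Lemma 1(b),
$$\int\pi\lambda\,d\Lambda\le\sum_j\mathbb Eg_j(U_j)\le C\sum_j\sqrt{D_{\{j\}}(\ell)}\le C\sqrt{d\,D(\ell)}.$$
It is then enough to show that $\int_0^\infty\pi\lambda^2\,dr\le CJ$ on each ray $r\mapsto(r/w_j)_j$, where $J=\int_0^\infty\pi\lambda\,dr$.

On the ray, $c_1\lambda_*\le\lambda\le C_1\lambda_*$, where
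$$\lambda_*(r)=\sum_{j:\,w_j>0}\{(w_j-r)_+/w_j\}^\beta.$$
This function is continuous and decreases from $\lambda_*(0)\ge1$ to 0. Choose $r_1$ with $\lambda_*(r_1)=c_2:=1/(2C_1)$. For $r\ge r_1$, we have $\lambda\le1/2$ and $\pi\ge1/2$, so this range contributes at most $J$.

For $r=r_1-t$ with $0<t\le r_1$, define $\varepsilon$ by $\varepsilon^\beta\lambda_*(r)=c_2/2$. The indices with $w_j\le r_1+\varepsilon t$ satisfy $(w_j-r_1)_+\le\varepsilon(w_j-r)_+$, so they contribute at most $c_2/2$ to $\lambda_*(r_1)$. The other terms contribute at least $c_2/2$, and they keep at least a fraction $2^{-\beta}$ of their value on $[r_1,r_1+\varepsilon t/2]$. Hence $J\ge c\,\varepsilon t$, that is, $\lambda_*(r_1-t)\ge c\,(t/J)^\beta$. Since $\pi\lambda^2\le Ce^{-\lambda/2}$,
$$\int_0^{r_1}\pi\lambda^2\,dr\le C\int_0^\infty e^{-c(t/J)^\beta}\,dt\le CJ.\qquad∎$$

The lower bounds use the hypercube method of Assouad (1983). By squared Hellinger distance we mean $\int(\sqrt{dF}-\sqrt{dF'})^2$.

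**Lemma 4** *Let $F_\omega$, $\omega\in\{-1,1\}^G$, be distributions whose s.t.d.f.s $\ell_\omega$ share the same values $D$ and $Q$. Let $\mathcal J_1,\dots,\mathcal J_G$ be disjoint families of pairs. Suppose that, whenever only the sign $\omega_g$ is changed,*

1. *the squared Hellinger distance between the two distributions is at most $1/(4n)$;*
2. *both $\sum_{I\in\mathcal J_g}D_I(\ell_\omega)$ and $\sum_{I\in\mathcal J_g}D_I^{\rm super}(\ell_\omega)$ change by at least $\Gamma$.*

*Then every estimator satisfies $\max_\omega\mathbb E_\omega L\ge\frac18\{1\wedge(G\Gamma/Q)\}$, for both losses.*

**Proof of Lemma 4.** After decreasing $\Gamma$, we may assume that $G\Gamma\le Q$. Let $T_g(\omega)$ be the sum in condition 2 that corresponds to the loss, and let $\hat T_g$ be $D$ times the sum of the corresponding estimates. Since $D\le Q=(1+W)D$,
$$L\ge\frac\Gamma{2Q}\sum_g\mathbf 1\{|\hat T_g-T_g(\omega)|\ge\Gamma/2\}.$$
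By condition 1, the laws of the sample under two values of $\omega$ that differ only at $g$ are within total variation distance $1/2$. The probabilities of the $g$th event under these two values therefore add up to at least $1/2$. Averaging over $\omega$ gives the result. ∎

For a set $A$ of indices, write $M_A(\mathbf u)=\max_{j\in A}u_j$. Let $z_{(1)}\ge z_{(2)}\ge z_{(3)}$ be the three largest of the $w_jU_j$. By (2) and (4),
$$Q\big(\max_jw_ju_j\big)\le\mathbb E\big[(z_{(1)}-z_{(2)})^2+(z_{(2)}-z_{(3)})^2\big]\le\mathbb E(z_{(1)}-z_{(3)})^2.\tag{16}$$
Suppose that $(H_\beta)$ holds, and that $\max_jw_j\le1$ is attained at $m\ge3$ indices or more. Split these indices into three groups of size at least $\lfloor m/3\rfloor$. Considering the maximum of the $U_j$ in each group gives $\mathbb P(z_{(1)}-z_{(3)}>x)\le3\exp(-c_1\lfloor m/3\rfloor x^\beta)$. Hence
$$Q\big(\max_jw_ju_j\big)\le Cm^{-2/\beta}.\tag{17}$$
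We also use the fact that $Q$ is additive over functions of disjoint sets of variables.

**Lemma 5** *Let $d\ge4$ and $0<h\le1/2$. Choose $G=\lfloor d/4\rfloor$ disjoint quadruples of indices. Let $B_1,\dots,B_q$ be a partition of $\{1,\dots,d\}$ into sets of size at least 4 that splits no quadruple. Put $\theta=(1-h)q+h(d-G)$. Suppose that, for some $C_2$,*
$$d/K\le\theta\le n/(2k),\qquad\sum_{l=1}^qQ(M_{B_l})\le C_2\,dh^2.$$
*Then $\mathcal R_0\ge c\,\{1\wedge(kh)^{-1/2}\}$, where $c>0$ depends only on $\mu$ and $C_2$.*

**Proof of Lemma 5.** Let $\varepsilon=\{1\wedge(kh)^{-1/2}\}/16$. Split the $g$th quadruple into two pairs. Give the first pair the weight $\tau=1/2+\omega_g\varepsilon$ and the second the weight $\tau=1/2-\omega_g\varepsilon$. Define
$$\ell_\omega(\mathbf u)=(1-h)\sum_lM_{B_l}(\mathbf u)+h\Big\{\sum_ju_j-\sum_{\{i,j\}}\tau_{ij}\,(u_i\wedge u_j)\Big\},$$
where the last sum runs over the $2G$ chosen pairs.

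This function has the form (1). The measure $H$ has mass $1-h$ at the indicator vector of each $B_l$. For each chosen pair, it has mass $h\tau_{ij}$ at $\mathbf e_i+\mathbf e_j$ and mass $h(1-\tau_{ij})$ at each of $\mathbf e_i$ and $\mathbf e_j$. It has mass $h$ at the remaining basis vectors. The functions $\ell_\omega$ differ only by permutations of the variables, and $\ell_\omega(\mathbf 1)=\theta$.

Put $t=k/n$, and let $\Lambda_\omega$ be the measure associated with $\ell_\omega$. With probability $2t\theta$, draw $\mathbf x$ from the normalized restriction of $\Lambda_\omega$ to $\{\min_jx_j\le2\}$, a set of measure $2\theta$. Otherwise set $\mathbf x=(\infty,\dots,\infty)$. Let $1-X^{(j)}=tx_j$ if $x_j\le2$, and draw the other $1-X^{(j)}$ independently and uniformly on $(2t,1)$.

The law $F_\omega$ of $\mathbf X$ has uniform margins, and $\ell_n=\ell_\omega$ on $[0,2]^d$. Its s.t.d.f. is therefore $\ell_\omega$, its bias is $b=0$, and $F_\omega\in\mathcal P_0$.

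Changing $\omega_g$ only switches the probabilities of six rays between $2th(1/2+\varepsilon)$ and $2th(1/2-\varepsilon)$. The squared Hellinger distance is thus at most $6\cdot2th\cdot4\varepsilon^2\le1/(4n)$.

Let $\mathcal J_g$ consist of the first pair $\{i,j\}$ of the $g$th quadruple. In (3) for this pair, only the ray of $\mathbf e_i+\mathbf e_j$ and the ray of the block containing the pair contribute. Both indices are therefore quadratic polynomials in $h\tau_{ij}$ with non-negative coefficients. The leading coefficient is $\iint\gamma(r,r')^2\,dr\,dr'>0$, so we may take $\Gamma=c\,\varepsilon h^2$. Finally, $Q(\ell_\omega)\le(2C_2+C)\,dh^2$, and Lemma 4 gives the result. ∎

**Proof of Theorem 4.** Apply Lemma 5 with $q=1$ and $h=2/K$. Then $d/K\le\theta\le3d/K\le n/(2k)$. By (16) and $d\ge K^2$, we have $Q(M_{B_1})\le1\le dh^2$. The inequality $\mathcal R\ge\mathcal R_0$ holds because $\mathcal P_0\subset\mathcal P$. ∎

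**Proof of Theorem 3.** The upper bounds follow from Theorem 2. For $\alpha=1$, the lower bounds follow from Theorem 4. We now assume that $\alpha=2/\beta>1$.

*Known margins.* Let $m=4\lfloor K/16\rfloor$, which lies in $[K/8,K/4]$ for $K\ge16$. Apply Lemma 5 with $h=m^{-(1+\alpha)/2}\le1/m$, with consecutive quadruples, and with $q=\lfloor d/m\rfloor$ consecutive blocks of size $m$, the last of which also receives the remaining indices. Then
$$d/K\le d/(4m)\le\theta\le2d/m\le n/(2k).$$
By (17), $\sum_lQ(M_{B_l})\le Cd\,m^{-1-\alpha}=Cdh^2$. This gives the lower bound for $\mathcal R_0$.

*Unknown margins: the models.* Now set
$$m=\lfloor K/4\rfloor,\qquad G=\lfloor d/(2m)\rfloor-1\ge1,\qquad x=m^{-1/\beta},\qquad\varepsilon=(x\wedge k^{-1/2})/20.$$
Partition the indices into sets $A_1,B_1,\dots,A_G,B_G$ of size $m$ and a remaining set $B_0$, which has size at least $2m$. With $a_g=1/2+\omega_g\varepsilon$ and $\bar a_g=1-a_g$, define
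$$\ell_\omega=M_{B_0}+\sum_{g=1}^G\Big\{(a_gM_{A_g})\vee(\bar a_gM_{B_g})+\bar a_gM_{A_g}+a_gM_{B_g}\Big\}.$$
This is a s.t.d.f. with $\theta\ge G+1\ge d/(4m)\ge d/K$. Changing $\omega_g$ exchanges the roles of $A_g$ and $B_g$, so $D$ and $Q$ do not depend on $\omega$. By (17), $Q\le CGx^2$.

Put $t=k/n$ and assign the weights
$$p_{B_0}=1,\qquad p_{A_g\cup B_g}=1,\qquad p_{A_g}=\bar a_g/a_g,\qquad p_{B_g}=a_g/\bar a_g.$$
Select one of these sets $J$ with probability $2tp_J$, and the empty set with the remaining probability. This is possible because
$$2t\sum_Jp_J\le8t(G+1)\le32td/K\le1.$$
Draw $\xi$ uniformly on $(0,2)$ and set $X^{(j)}=-\xi$ for all $j\in J$. Draw the other coordinates independently and uniformly on $(-3,-2)$. Let $F_\omega$ be the law of $\mathbf X$.

The margins are continuous. For $0\le v\le2$, the probability $\mathbb P(X^{(j)}>-v)$ equals $tv/a_g$ on $A_g$, $tv/\bar a_g$ on $B_g$, and $tv$ on $B_0$. Thus, for $j\in J$, the variable $Z^{(j)}$ equals $\xi/a_g$, $\xi/\bar a_g$ or $\xi$, respectively. For $j\notin J$, it exceeds 2 almost surely. Summing over $J$ shows that $\ell_n=\ell_\omega$ on $[0,2]^d$. Hence $F_\omega\in\mathcal P$, with $b=0$.

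Changing $\omega_g$ only exchanges $p_{A_g}$ and $p_{B_g}$. The squared Hellinger distance is therefore at most
$$4t\Big(\sqrt{a_g/\bar a_g}-\sqrt{\bar a_g/a_g}\Big)^2=\frac{16t\varepsilon^2}{1/4-\varepsilon^2}\le\frac1{4n}.$$

*Unknown margins: the separation.* Let $\mathcal J_g$ consist of all pairs in $A_g$, and drop the subscript $g$. Consider $\Lambda_\omega$ on the set where the coordinates in $A$ are finite. These coordinates have a common value $r$, distributed according to Lebesgue measure. Given $r$, the coordinates in $B$ all equal $ar/\bar a$ with probability $a$, and are infinite otherwise.

Put $\phi_a(r)=\mu(ar/\bar a)^m$. By (3), both indices of a pair in $A$ have the form
$$\iint\Omega(r,r')\Big[\bar a^2+a\bar a\{\phi_a(r)+\phi_a(r')\}+a^2\psi_a(r,r')\Big]\,dr\,dr'.\tag{18}$$
For $D_I$, we have
$$\Omega=\gamma(r,r')^2\{\mu(r)\mu(r')\}^{m-2},\qquad\psi_a=\phi_a(r)\phi_a(r').$$
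For $D_I^{\rm super}$, we have
$$\Omega=\gamma(r,r')^2\mu(r\wedge r')^{m-2},\qquad\psi_a=\phi_a(r\wedge r').$$
In both cases, (3) and (17) give $\binom m2\iint\Omega\le Q(M_A)\le Cx^2$.

Let $a$ pass from $1/2-\varepsilon$ to $1/2+\varepsilon$. The product $a\bar a\ge1/5$ is unchanged, $\bar a^2$ decreases by $2\varepsilon$, and $a^2$, $\phi_a$ and $\psi_a$ do not decrease. For $r\ge1/2$, the new value of $\phi_a(r)$ is at least $\mu(r+\varepsilon)^m$, and the old one is at most $\mu(r)^m$. The bracket in (18) thus increases by at least
$$\tfrac15\{\mu(r+\varepsilon)^m-\mu(r)^m\}\,\mathbf 1\{r\ge1/2\}-2\varepsilon.$$

Fix $\zeta\ge2$ such that $\exp\{-c_1(\zeta-1)^\beta\}\le e^{-2C_1}/2$. Take $K_0$ large enough that $\zeta x\le1/2$ and $C_1\zeta^\beta/m\le1/2$. On the interval $E=[1-\zeta x,1-x]$, condition $(H_\beta)$ gives
$$c_1/m\le1-\mu(r)\le C_1\zeta^\beta/m.$$
Hence $\binom m2\Omega\ge c$ on $E^2$. Since $\varepsilon\le x$, we also have
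$$\int_E\{\mu(r+\varepsilon)^m-\mu(r)^m\}\,dr\ge\varepsilon\big\{\mu(1-x)^m-\mu(1-(\zeta-1)x)^m\big\}\ge\tfrac12e^{-2C_1}\varepsilon.$$

The interval $E$ has length at least $x$. The sum of (18) over the pairs in $A$ therefore increases by at least $c\,\varepsilon x-C\varepsilon x^2$. After enlarging $K_0$, this is at least $\Gamma=c\,\varepsilon x/2$. Lemma 4 now gives
$$\mathcal R\ge c\,\frac\varepsilon x\ge c\Big(1\wedge\frac{m^{1/\beta}}{\sqrt k}\Big)\ge c\Big(1\wedge\sqrt{\frac{K^\alpha}k}\Big).\qquad∎$$
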